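\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{abstract}
The Shannon capacity of an array of $L$ identical Gaussian relays without delay, under average power constraints, is determined exactly in two regimes. With a direct link and a global noise, and under conditions on their gains, it is found on an interval of relay powers below the point where the cut-set bound is reached. Without global noise, it is found for every $L\ge2$ once the total relay power exceeds a threshold that does not depend on $L$. In particular, at any fixed gains, the capacity of the symmetric Gaussian parallel relay network is obtained for all but finitely many $L$. In both regimes symbol-by-symbol amplification is optimal, even among relays that know the codebook and see the whole block in advance.
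\end{abstract}

\title{The capacity of arrays of identical Gaussian relays at high relay power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The performance of a code is judged by its distance from Shannon's limit, but for most networks this limit is unknown. An example is the \emph{relay array} of Alamino and Saad~\cite{AS}, in which $L$ relays hear a sender through a global noise and independent local noises, and their outputs add to a direct signal at the receiver. Those authors calculated the thresholds of LDPC codes when the relays demodulate, and expected decoding at the relays to do better. They could compare with a capacity only for special single-relay channels.

For one relay without delay, El Gamal, Hassanpour and Mammen~\cite{EHM} showed that instantaneous Amplify-and-Forward (A\&F) is optimal when the power suffices to meet the broadcast cut-set bound. With no direct link and no global noise, the array is the parallel relay network of Schein and Gallager~\cite{SG}. Gastpar and Vetterli~\cite{GV} proved that A\&F approaches the cut-set bound in certain large networks, and Niesen and Diggavi~\cite{ND} located the capacity of the symmetric network within $1.8$ bits. Other strategies improve on A\&F in parts of the parameter space~\cite{KKEZ,PE}. Converses stronger than the cut-set bound are known for single relays and for digital relay links~\cite{WBO,EGN,GLL}, but they do not give the capacity of the array.

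The difficulty is that the relays know the codebook. If the transmitted word were a Gaussian vector, Oohama's bound for the CEO problem~\cite{Oohama} would apply. That bound underlies the optimality of uncoded transmission in sensor networks~\cite{Gastpar} and the theory of oblivious relays~\cite{AZCS}. A codebook, however, is discrete, and relays might exploit this.

Here we show that, in two regimes, they cannot. Theorem~\ref{th:global} treats identical relays with a direct link and a global noise, under conditions on the gains and near the power at which the cut-set bound is reached. Theorem~\ref{th:large} treats any number $L\ge 2$ of identical relays without global noise, above a total power independent of $L$. The thresholds are finite, but we do not evaluate them. The proofs use the drift of F\"ollmer~\cite{Follmer,Lehec}, Talagrand's inequality~\cite{Talagrand}, and auxiliary noisy observations in the manner of Ozarow~\cite{Ozarow}. Optimal transport was applied to relay converses earlier in~\cite{BWO}.

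Section~\ref{sec:model} describes the array and states the theorems. Section~\ref{sec:dyn} associates a monotone function with each relay. Section~\ref{sec:conv} uses it to prove the converses, and section~\ref{sec:concl} discusses what remains open.

\section{The Model}
\label{sec:model}

\subsection{Codes}

Signals are random vectors in $\mathbb R^n$. We write $\ip{A}{B}=\E[A\cdot B]/n$ and $\|A\|^2=\ip AA$. Entropies $h$, mutual informations $I$, relative entropies $\KL$ and squared Wasserstein distances $\mathcal W^2$ are also divided by $n$. Logarithms are natural. A Gaussian vector of variance $w$ has covariance $w$ times the identity, and $G$ denotes an independent standard one.

The sender transmits the codeword $X$ of a uniform message, with $\|X\|^2\le S$, where $S>0$. Relay $i$ receives $U_i$ and transmits $f_i(U_i)$, with $\|f_i(U_i)\|^2\le P$. For a relay without delay, the $k$-th output symbol depends on the first $k$ input symbols. The capacity $\mathcal C$ is the supremum of the rates achievable with vanishing error probability. Our upper bounds allow arbitrary measurable $f_i$, so they also hold with unlimited look-ahead.

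\subsection{The Relay Array}

After rescaling, the array of~\cite{AS} with identical units is
\begin{equation}
 U_i=X+Z_0+Z_i,\qquad Y=aX+\gamma Z_0+\sum_{i=1}^Lf_i(U_i)+Z .
\end{equation}
The noises are independent and Gaussian. The global noise $Z_0$ has variance $\sigma^2$ and the others have variance one. Under A\&F, $f_i(U_i)=bU_i$, and a Gaussian codebook achieves
\begin{equation}
 R(b)=\tfrac12\ln\Big(1+\frac{Sc^2}{N}\Big),\qquad c=a+Lb,\quad g=\gamma+Lb,\quad N=1+Lb^2+\sigma^2g^2 .
\end{equation}
The largest admissible gain is $b_P=\sqrt{P/(1+\sigma^2+S)}$. Define
\begin{equation}
 b_*=\frac{1-\sigma^2\gamma(a-\gamma)}{a+L\sigma^2(a-\gamma)},\qquad P_*=b_*^2(1+\sigma^2+S),
\end{equation}
with $b_*=\infty$ if $a=\sigma=0$.

The A\&F noise has covariance $x=b+\sigma^2g$ with the noise in $U_i$, and covariance $y=1+\sigma^2\gamma g$ with the noise in the direct signal $aX+\gamma Z_0+Z$. These satisfy
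\begin{equation}\label{eq:xy}
 N-cx=y-ax=\big(a+L\sigma^2(a-\gamma)\big)(b_*-b).
\end{equation}
At $b=b_*$, therefore, $Y$ is a sufficient statistic for $X$ given the direct signal and all the $U_i$. So $R(b_*)$ is the broadcast cut-set bound, and $\mathcal C=R(b_*)$ for $P\ge P_*$. This is the argument of~\cite{EHM}. The new content of the following theorems lies in the range $P<P_*$.

\begin{theorem}\label{th:global}
Let $L\ge1$, $\sigma>0$, $a>0$, $0\le\gamma\le a$ and $\sigma^2\gamma(a-\gamma)<1$. There is $P_0<P_*$ such that $\mathcal C=R(\min\{b_P,b_*\})$ for all $P\ge P_0$. In particular, $P_*$ is the least power at which any strategy attains the broadcast cut-set bound.
\end{theorem}

The conditions allow a global noise of any strength when $\gamma=0$, and also when $\gamma=a$, which is the choice made for the large array in~\cite{AS}. The case $L=1$, $\gamma=0$ is the ordinary Gaussian relay-without-delay channel.

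\begin{theorem}\label{th:large}
Let $\sigma=0$ and $a\ge0$. There is $K=K(S,a)<\infty$ such that, for every $L\ge2$ and every $P$ with $LP\ge K$,
\[
 \mathcal C=\frac12\ln\Big(1+\frac{S(a+Lb)^2}{1+Lb^2}\Big),\qquad b=\min\Big\{\sqrt{\frac{P}{1+S}},\frac1a\Big\}.
\]
\end{theorem}

For $a=0$ a delay at the relays is immaterial. The parallel relay network thus has capacity
\[
 \frac12\ln\Big(1+\frac{L^2PS}{1+S+LP}\Big)\qquad\text{whenever } L\ge\max\{2,K/P\}.
\]
If also $P\ge S$, its full cut-set bound is $\frac12\ln(1+LS)$, which is strictly larger.

\section{Posterior Dynamics of a Relay}
\label{sec:dyn}

We use four standard inequalities~\cite{CT,Talagrand}.
\begin{itemize}
\item Maximum entropy: $h(A)\le\frac12\ln(2\pi e w)+(\|A\|^2-w)/2w$ for every $w>0$.
\item The entropy power inequality (EPI): $\EP(\sum_iA_i|\Omega)\ge\sum_i\EP(A_i|\Omega)$ if the $A_i$ are independent given $\Omega$, where $\EP=e^{2h}/2\pi e$.
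\item Talagrand's inequality: $\mathcal W^2(\mu,\mu_0)\le2w\,\KL(\mu\|\mu_0)$ if $\mu_0$ is Gaussian of variance $w$.
\item Smoothing: $\KL(A+\sqrt wG\,\|\,A'+\sqrt wG)\le\|A-A'\|^2/2w$, by convexity of $\KL$.
\end{itemize}

Let $W$ be a standard Brownian motion independent of $X$, and put $U(t)=X+W(t)$ and $U=U(1)$. A \emph{description} of $U$ is the output $J$ of a channel with a positive bounded density $p(j|u)$, such that $r=I(U;J|X)$ is finite. Let $p_t(j|u)=\E\,p(j|u+\sqrt{1-t}\,G)$, and let $\F_t$ be generated by $X$, $J$ and the path up to time $t$. For $t<1$ set
\[
 s(t)=\nabla\ln p_t(J|U(t))=\frac{\E[U|\F_t]-U(t)}{1-t},\qquad F(t)=\|s(t)\|^2 .
\]

We compare $J$ with the \emph{reference description} $U+\sqrt\nu\,G$, where $\nu>0$. Put
\[
 T=1+\nu,\qquad r_\nu=\tfrac12\ln(T/\nu),\qquad M(t)=W(t)+(T-t)s(t),\qquad v(t)=\|M(t)\|^2-T .
\]
The vector $X+M(t)$ is a function of $(U(t),J)$. For the reference description it equals $J$, and then $v=0$ and $r=r_\nu$. Let $\pi$ be the probability measure $\nu T(T-t)^{-2}dt$ on $[0,1]$, so that $\pi[0,t]=\nu t/(T-t)$.

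\begin{lemma}\label{lem:dyn}
The processes $s$ and $M$ are $\F_t$-martingales, and $s(t)$ has mean zero given $X$ and the path up to $t$. The process $B(t)=W(t)-\int_0^ts$ is a Brownian motion independent of $(X,J)$. The function $v$ is continuous and nondecreasing. For $t\le t'<1$,
\begin{gather}
 \ip{M(t)}{M(t')}=T+v(t),\qquad \ip{M(t)}{W(t')}=t'+\frac{t'-t}{T-t}\,v(t),\label{eq:gram}\\
 I(U(t');J|X,U(t))=\frac12\int_t^{t'}F,\qquad F(t)=\frac1{T-t}+\frac{v(t)}{(T-t)^2},\label{eq:F}\\
 \int v\,d\pi\le2\nu T\,(r-r_\nu).\label{eq:rate}
\end{gather}
The second identity in \eqref{eq:gram} also holds for $t'=1$.
\end{lemma}

\begin{proof}
Given $(X,U,J)$ the path is a Brownian bridge, so $(U-U(t))/(1-t)$ is a martingale when $U$ is added to the filtration. Projecting on $\F_t$ shows that $s$ is a martingale and that $\E[W(t')|\F_t]=W(t)+(t'-t)s(t)$. Hence $M$ and $B$ are continuous martingales, and L\'evy's theorem applies to $B$.

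Averaging $s(t)$ over $J$ gives zero, so $\|M(t)\|^2=t+(T-t)^2F(t)$. This gives \eqref{eq:gram}, the formula for $F$, and $v(t')-v(t)=\|M(t')-M(t)\|^2$. The information in \eqref{eq:F} is the relative entropy of a path with drift $s$ with respect to Wiener measure, which is $\frac12\int F$ by Girsanov's theorem~\cite{Follmer,Lehec}. Data processing gives $r\ge\frac12\int_0^1F$, which is \eqref{eq:rate}.
\end{proof}

Our bounds on information will be linear in $v$. Since $v$ is monotone, they can be compared with \eqref{eq:rate} through their cumulative weights.

\section{Converse Analysis}
\label{sec:conv}

By Fano's inequality it suffices to prove $I(X;Y)\le R(b)$, for every $n$ and every code, when $b=b_P<b_*$. We assign a part of the receiver noise to each relay and write $J_i=f_i(U_i)+\sqrt w\,G_i$. If these descriptions are coarse, they lose information about $X$. If they are fine, the relays spend power on their local noise. The second alternative is elementary.

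\begin{lemma}\label{lem:power}
Let $r_i=I(U_i;J_i|X,Z_0)$ and $D_i=\|f_i-\E[f_i|X,Z_0]\|^2$, with averages $\bar r$ and $D$ over $i$. If $\bar r\ge\frac12\ln(1+b^2/w)$, then $D\ge b^2$ and $\EP(\sum_{i=1}^LJ_i|X,Z_0)\ge L(b^2+w)$.
\end{lemma}

\begin{proof}
We have $we^{2r_i}=\EP(J_i|X,Z_0)\le D_i+w$. Apply Jensen's inequality and the EPI.
\end{proof}

The first alternative is treated by Propositions~\ref{prop:one} and~\ref{prop:many}. In their proofs we assume $\|X\|^2=S$. This can be arranged by adding a constant vector to $X$ and shifting the channels accordingly.

\subsection{The Relay Channel}

\begin{proposition}\label{prop:one}
Let $S$ and $\vartheta$ range over a compact subset of $(0,\infty)$. There is $\nu_0>0$ with the following property, for all $n$ and $0<\nu\le\nu_0$. If $\|X\|^2\le S$, $J$ is a description with $r\le r_\nu$, and $\tilde Y=X+\sqrt\vartheta\,G$, then
\[
 I(X;J,\tilde Y)\le I_*:=\tfrac12\ln(1+S/T+S/\vartheta).
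\]
\end{proposition}

\begin{proof}
Fix $t_1\in(\frac12,1)$. Take $\delta$ small compared with $1-t_1$, and $\nu\le\delta/2$. Put $\tau=T-\delta$ and $p=(1-\tau)/(1-t_1)$. The positive constants $c_0,C$ below depend only on the compact set.

\emph{Coupling.} Only the law of $(X,J,\tilde Y)$ matters, so we may correlate $\tilde Y$ with the path. Let
\[
 \Xi=W(\tau)-(1-p)W(1)-p(T-t_1)\int_0^{t_1}\frac{M(t)\,dt}{(T-t)^2}.
\]
Since $d\big(W/(T-t)\big)=dB/(T-t)+M\,dt/(T-t)^2$, we have
\[
 \Xi=\big[W(\tau)-pW(t_1)-(1-p)W(1)\big]+p(T-t_1)\int_0^{t_1}\frac{dB}{T-t}.
\]
The bracket is a bridge fluctuation independent of $\F_{t_1}$. So $\Xi$ is Gaussian, independent of $(X,J)$, and has variance $O(\delta)$. We may therefore take
\[
 \tilde Y=X+k\,\Xi+\zeta,\qquad k=\frac{\vartheta\delta}{Tp\,(\tau-t_1+t_1\delta/T)}\in[c_0,C],
\]
where $\zeta$ is independent and Gaussian of variance $\vartheta-O(\delta)$.

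In the \emph{reference case}, $X$ is Gaussian and $J=X+W(T)$. There, our choice of $k$ makes $U(\tau)-(\tau J+\delta\tilde Y)/T$ independent of $(X,J,\tilde Y)$. The regression of $\tilde Y$ on $(U(\tau),J)$ has coefficients
\[
 \alpha_1=\frac{\vartheta+ST/(S+T)}{\tau+\delta S/(S+T)},\qquad \alpha_2=\frac{S+\alpha_1\delta}{S+T}-\alpha_1,
\]
and residual variance $x_0\in[c_0,C]$.

\emph{A bound linear in $v$.} In general put $Q=\tilde Y-\alpha_1U(\tau)-\alpha_2(X+M(\tau))$. Since $X$ and $J$ are independent given $U(\tau)$,
\begin{align*}
 I(X;J,\tilde Y)&\le I(X;U(\tau))+I(X;\tilde Y|U(\tau),J)\\
 &\le\tfrac12\ln(1+S/\tau)+\tfrac12\ln(2\pi ex_0)+\frac{\|Q\|^2-x_0}{2x_0}-h(\tilde Y|\F_\tau).
\end{align*}
Both steps are equalities in the reference case. As $\|\Xi\|$ does not depend on the description, \eqref{eq:gram} gives
\[
 \|Q\|^2-x_0=\Big[\alpha_2^2+2k\alpha_2(1-p)\frac{1-\tau}{\delta}\Big]v(\tau)
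 +2kp(T-t_1)\int_0^{t_1}\Big[\alpha_1+\alpha_2-\frac{\alpha_1\delta}{T-t}\Big]\frac{v(t)\,dt}{(T-t)^2}.
\]
The first bracket is bounded and the second is at least $c_0$.

Given $\F_\tau$, the unknown part of $\tilde Y$ is $\zeta-k(1-p)(W(1)-W(\tau))$. A multiple of it has the same joint law with $(\F_\tau,U)$ as $W(\tau'')-W(\tau)$, for some $\tau''\in(\tau,\tau+C\delta^2]$. By \eqref{eq:F}, $h(\tilde Y|\F_\tau)$ is a constant minus $\frac12\int_\tau^{\tau''}v\,(T-t)^{-2}dt$.

The reference case fixes the sum of the constants, so
\begin{equation}\label{eq:lin}
 I(X;J,\tilde Y)\le I_*+\int v\,d\mu .
\end{equation}
The signed measure $\mu$ does not depend on $X$ or $J$. It consists of a density at least $c_0\delta/(T-t)^2$ on $[0,t_1]$, a bounded atom at $\tau$, and a positive density on $[\tau,\tau'']$. To find its total mass $m_0$, apply \eqref{eq:lin} to Gaussian $X$ and $J=X+W(T')$, for which $v(t)=(T-T')(T-t)/(T'-t)$. The two sides touch at $T'=T$, so $m_0=-\partial I_*/\partial T\in[c_0,C]$.

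\emph{Averaging.} Let $\bar\mu$ be the average of $\mu$ over $\delta$ uniform in $[\delta_0,2\delta_0]$. A given $t$ lies in $[\tau,\tau'']$ with probability $O(\delta_0)$. Hence, adjusting the constants,
\[
 \bar\mu[0,t]\ge c_0\delta_0t\quad(t\le t_1),\qquad
 \bar\mu[0,t]\ge\min\Big\{\frac{c_0\delta_0}{1-t_1},m_0\Big\}-C\delta_0\quad(t>t_1).
\]
Choose $t_1$ close to one and then $\delta_0$ small, so that $\bar\mu[0,t]\ge c_0\delta_0t$ for all $t$. For $t>T-\delta_0/2$ we have $\bar\mu[0,t]=m_0$. For the remaining $t$ we have $\pi[0,t]\le2\nu t/\delta_0$. Thus $\bar\mu[0,t]\ge m_0\pi[0,t]$ for all $t$ when $\nu$ is small. Since $v$ is nondecreasing, $\int v\,d\bar\mu\le m_0\int v\,d\pi\le0$ by \eqref{eq:rate}.
\end{proof}

\subsection{Global Noise}

A global noise makes the relays dependent given $X$. We therefore treat the whole array as one relay, and split a weak independent observation from the direct link.

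\begin{proof}[Proof of Theorem~\ref{th:global}]
Let $b=b_P\in[b_*/2,b_*)$. We first fix a small $\varepsilon>0$, uniformly in $b$, and then take $b$ close to $b_*$. Put
\[
 a_2=\varepsilon c/N,\qquad a_1=a-a_2>0,\qquad c_1=c-a_2,\qquad w_*=(1-\varepsilon/N)(y-ax).
\]
By \eqref{eq:xy}, $w_*>0$, $w_*\to0$ as $b\to b_*$, and $1-\varepsilon-w_*=a_1x-\sigma^2\gamma g$.

Split $Z$ into independent parts $Z'+Z''+\sqrt{w_0}\,G_0+\sqrt w\sum_{i=1}^LG_i$. Here $Z'$ has variance $1-\varepsilon-w_*$, $Z''$ has variance $\varepsilon$, $w_0=w_*a_1/c_1$ and $w=w_*b/c_1$. Define
\begin{gather*}
 U_0=a_1X+\gamma Z_0+Z',\qquad J_0=U_0+\sqrt{w_0}\,G_0,\qquad V=\frac1{c_1}\Big(U_0+b\sum_{i=1}^LU_i\Big),\\
 Y_1=\sum_{i=0}^LJ_i,\qquad Y_2=a_2X+Z'' .
\end{gather*}
Then $Y=Y_1+Y_2$. The noise $V-X$ has variance $x/c_1$, and it is uncorrelated with $U_i-V$ and with $U_0-a_1V$. Hence $X\to V\to Y_1$ is a Markov chain for every code. Also $Y_2$ is independent of $(V,Y_1)$ given $X$.

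In this proof the reference case is A\&F with Gaussian $X$. There $Y_1$ is $c_1V$ plus independent noise of variance $w_*$, and $I(X;Y_1,Y_2)=R(b)$.

If $I(V;Y_1|X)$ is at most its reference value, apply Proposition~\ref{prop:one} after rescaling. Its parameter is $\nu=w_*/(c_1x)$, which tends to zero, while the other parameters stay in a compact set. This gives $I(X;Y)\le R(b)$. Assume from now on that $I(V;Y_1|X)$ exceeds its reference value.

\emph{Entropy bounds.} Since $I(V;Y_1|X)\le I(U_0,\dots,U_L;Y_1|X)=h(Y_1|X)-\frac12\ln(2\pi ew_*)$, with equality in the reference case,
\begin{equation}\label{eq:h1}
 \EP(Y_1|X)\ge N-\varepsilon .
\end{equation}

Next we verify the hypothesis of Lemma~\ref{lem:power}. Let $J=(J_1,\dots,J_L)$ and $\bar U=L^{-1}\sum_{i=1}^LU_i$, and condition throughout this paragraph on $(X,J_0)$. By symmetry, $Z_0$ is an affine function of $\bar U$, with some slope $k$, plus Gaussian noise of some variance $s_0>0$ independent of $(U_1,\dots,U_L,J)$. The chain rule and two uses of the EPI give, as in~\cite{Oohama},
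\[
 \EP(\bar U|J)=\frac{\EP(\bar U|J,Z_0)\,\EP(Z_0|J)}{s_0}\ge\frac{e^{-2\bar r}}L\Big(1+\frac{k^2}{s_0}\EP(\bar U|J)\Big).
\]
So $1/\EP(\bar U|J)\le Le^{2\bar r}-k^2/s_0$. The vector $V$ is likewise an affine function of $\bar U$ plus independent Gaussian noise.

One more use of the EPI therefore bounds $h(V|X,Y_1)\ge h(V|X,J_0,J)$ from below by a nonincreasing function of $\bar r$. All these steps are equalities in the reference case. For the conditioning step this holds because $w_0$ and $w$ are proportional to $a_1x$ and $bx$, the covariances of $U_0$ and $bU_i$ with $c_1V$ given $X$. Our assumption thus forces $\bar r$ to exceed its reference value. Lemma~\ref{lem:power} and the EPI yield
\begin{equation}\label{eq:h2}
 D\ge b^2,\qquad\EP(Y_1|X,Z_0)\ge1-\varepsilon+Lb^2 .
\end{equation}

\emph{Second moments.} Let $\bar f=L^{-1}\sum_if_i$. Decompose $\E[\bar f|X,Z_0]$ orthogonally into $\E[\bar f|X]$, a multiple $uZ_0/\sigma$, and a remainder. Call their norms $A$, $|u|$ and $A_\perp$. Then $A^2+u^2+A_\perp^2+D\le P$, and
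\[
 N_1:=\|Y_1-\E[Y_1|X]\|^2=(\gamma\sigma+Lu)^2+L^2A_\perp^2+LD+1-\varepsilon .
\]
By \eqref{eq:h1} and \eqref{eq:h2}, both $\ell=N_1-(N-\varepsilon)$ and $z=A_\perp^2+D-b^2$ are nonnegative.

Put $q=A\|X\|-\ip{\bar f}{X}\ge0$. The Gram determinant of $(Y_1,Y_2)$ is
\[
 \varepsilon\big[(a_1\|X\|+LA)^2-2a_1Lq\big]+N_1(\varepsilon+a_2^2\|X\|^2)+a_2^2L^2q\,(2A\|X\|-q).
\]
Since $a_2^2=O(\varepsilon^2)$, the terms in $q$ have a nonpositive sum for small $\varepsilon$. Maximum entropy gives
\begin{equation}\label{eq:Phi}
 I(X;Y)\le\frac12\ln\frac{\Phi}{\EP(Y_1|X)},\qquad\Phi=(a_1\sqrt S+LA)^2+\Big(1+\frac{a_2^2S}{\varepsilon}\Big)N_1 .
\end{equation}
The reference value of $\Phi$ is $\Phi_0=(N-\varepsilon)e^{2R(b)}$.

The functions $(\gamma\sigma+L|u|)^2$ and $(a_1\sqrt S+LA)^2$ are concave in $u^2$ and $A^2$. The tangent to the first gives $\ell\le(Lg/b)(u^2-b^2\sigma^2)+L^2z$. The power constraint then gives $A^2-b^2S\le-b\ell/(Lg)-\gamma z/g$. The tangent to the second gives
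\begin{equation}\label{eq:Phi2}
 \Phi-\Phi_0\le\Big(1+\frac{a_2^2S}\varepsilon-\frac{c_1}g\Big)\ell-\frac{Lc_1\gamma}{bg}\,z .
\end{equation}
If $\gamma<a$, the coefficient of $\ell$ is negative for small $\varepsilon$, and \eqref{eq:h1} and \eqref{eq:Phi} give $I(X;Y)\le R(b)$.

If $\gamma=a$, that coefficient is $O(\varepsilon)$. Linear estimation of $Z_0$ from $Y_1-\E[Y_1|X]$ bounds $I(Z_0;Y_1|X)$ from below. With \eqref{eq:h2}, and because $N_1$ is bounded, this gives
\[
 \ln\EP(Y_1|X)\ge\ln\frac{(1-\varepsilon+Lb^2)N_1}{1-\varepsilon+Lb^2+L^2z}\ge\ln(N-\varepsilon)+\frac\ell C-Cz,
\]
with $C$ independent of $\varepsilon$. Average this with the logarithm of \eqref{eq:h1}, giving it a weight $O(\varepsilon)$ large enough to cancel the term in $\ell$ from \eqref{eq:Phi2}. The cost is $O(\varepsilon)z$, which the last term of \eqref{eq:Phi2} absorbs. Again $I(X;Y)\le R(b)$.

Finally, $R(b)<R(b_*)$ for $0\le b<b_*$ and $\mathcal C$ is nondecreasing in $P$. This proves the last assertion.
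\end{proof}

\subsection{Large Relay Array}

Without a direct link the relays could decode if they pooled their observations, so the converse must use the fact that they are separate. The next result is a tangent form of Oohama's bound that holds for every input law, uniformly in $L$.

\begin{proposition}\label{prop:many}
For every $H\ge1$ there is $\nu_0>0$ with the following property. Let $L\ge2$, $S\le H$, $LS^2\ge1/H$ and $0<\nu\le\nu_0$. Let $\|X\|^2\le S$, in any dimension. Let $J=(J_1,\dots,J_L)$ be descriptions of $U_i=X+Z_i$, produced by independent channels, with $r_i=I(U_i;J_i|X)$. Then
\[
 I(X;J)\le\frac12\ln\Big(1+\frac{LS}T\Big)+\frac{S\nu}{T+LS}\sum_{i=1}^L(r_i-r_\nu).
\]
\end{proposition}

\begin{proof}
Attach the objects of section~\ref{sec:dyn} to each relay, and let a bar denote the average over relays. Constants $C$, and the meaning of ``small'', depend only on $H$. Take $\delta$ small and $\nu\le\delta/4$, and put
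\begin{gather*}
 \tau=T-\delta,\qquad\alpha=\frac{\tau+LS}{T+LS},\qquad\omega=\frac1T-\frac1{T+LS},\qquad\beta=1+\omega\delta,\\
 \tau_+=T-\delta/\beta,\qquad\theta=100H\delta^2/L,\qquad\tau'=\tau+\theta .
\end{gather*}
Then $1/C\le\omega\le1$, $0<\tau_+-\tau\le\delta^2$, and $\tau_+,\tau'<1$. Direct calculation gives
\begin{equation}\label{eq:id}
 \beta=\alpha+\frac\delta T,\qquad\beta\tau_+=\alpha T,\qquad\frac{\beta^2}{\tau+LS}-\frac1{\tau_+}=-\beta\omega,\qquad\int_\tau^{\tau_+}\!\frac{dt}{(T-t)^2}=\omega .
\end{equation}

\emph{Step 1: correlating the paths.} We change the joint law of the paths without changing that of $(X,J)$. This will penalise any growth of $v_i$ before time $\tau$.

Let $\psi(t)=\min\{t,(\tau-t)/\delta\}$ on $[0,\tau]$, and $\psi=0$ afterwards. Put
\[
 \xi_i=\int_0^\tau\psi'(t)(T-t)\,dB_i,\qquad\Lambda_i=\int\psi\,dv_i .
\]
The $\xi_i$ are independent Gaussian vectors of variance at most $2$, independent of $(X,J)$. Substituting $(T-t)s_i=M_i-W_i$ and integrating by parts gives
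\[
 \xi_i=\phi_i+\eta_i,\qquad\phi_i=\int_0^\tau\big(\psi(t)(T-t)\big)'\,dW_i,\qquad\eta_i=\int_0^\tau\psi\,dM_i .
\]
The integrand of $\phi_i$ has integral zero. So $\phi_i$ is independent of $\Theta_i=(X,J_i,W_i|_{[\tau,1]})$. Another integration by parts shows that $\phi_i$ and $\xi_i$ have the same variance. By \eqref{eq:gram},
\begin{equation}\label{eq:eta}
 \|\eta_i\|^2=\int\psi^2dv_i\le\Lambda_i,\qquad\ip{M_i(\tau)}{\xi_i}=\ip{M_i(\tau)}{\eta_i}=\Lambda_i .
\end{equation}

Partition the relays into sets $\cA$ and $\cB$ of sizes $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$, and let $\rho=\omega/12$. Generate the relays in $\cA$ as before, and set
\[
 |\cB|^{-1/2}\sum_{k\in\cB}W_k(\tau)=\rho\,|\cA|^{-1/2}\sum_{i\in\cA}\xi_i+\zeta .
\]
Here $\zeta$ is independent and Gaussian, with the variance (at least $\frac12$) that makes the total variance $\tau$. Draw the orthogonal components of $(W_k(\tau))_{k\in\cB}$ and all later increments independently, and then draw $J_k$ from $U_k$.

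Call this law $\mathbb P$, and the original law $\mathbb P_0$. They agree on $(X,J)$ and on each $\Theta_i$. Let $\kappa=\KL(\mathbb P\|\mathbb P_0)$, computed on $(\Theta_1,\dots,\Theta_L)$, and let $\Lambda$ be the average of $\Lambda_i$ over $\cA$. Replacing $\xi_i$ by $\phi_i$ would produce $\mathbb P_0$, and the $\eta_i$ are orthogonal. The smoothing inequality, applied given $(\Theta_i)_{i\in\cA}$, yields $\kappa\le\rho^2\Lambda$.

For $t,t'\ge\tau$, the only nonzero cross moments between different paths are those between $\cA$ and $\cB$. Their sum
\[
 \chi(t)=\sum_{i\in\cA,\,k\in\cB}\ip{W_i(t)}{W_k(t')}=\rho\sqrt{\frac{|\cB|}{|\cA|}}\sum_{i\in\cA}\ip{W_i(\tau)+(t-\tau)s_i(\tau)}{\xi_i}
\]
does not depend on $t'$ and is affine in $t$. Extended to $t=T$, it satisfies $\chi(T)=\rho\sqrt{|\cA||\cB|}\,\Lambda\ge\rho L\Lambda/3$ by \eqref{eq:eta}. Hence
\begin{equation}\label{eq:gain}
 2\kappa-\frac\omega L\chi(T)\le-\frac{\omega^2}{72}\Lambda .
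\end{equation}
From now on we work under $\mathbb P$ unless otherwise stated.

\emph{Step 2: an auxiliary replica.} Define
\[
 \Gamma_i=W_i(\tau)-\bar W(\tau)+\alpha X+\beta\bar W(\tau_+).
\]
For Gaussian $X$ and reference descriptions, $\Gamma$ would be a second sample from the posterior of $(U_i(\tau))_i$ given $J$. For any $X$, \eqref{eq:id} shows that under $\mathbb P_0$ the Gram matrix of $\Gamma$ is $\mathsf K=\tau I+S\mathbf 1\mathbf 1^{\mathsf T}$, and $\ip{\Gamma_i}{U_i}=S+\tau$.

Let $\KL_J$ be the relative entropy of $J$ with respect to the product of its marginals. Then $I(X;J)=\sum_iI(X;J_i)-\KL_J$, while $I(\Gamma;J)\ge\sum_iI(\Gamma_i;J_i)-\KL_J$. With \eqref{eq:F}, this gives
\begin{equation}\label{eq:split}
 I(X;J)\le h(\Gamma)-h(\Gamma|X,J)+\sum_i\Big(E_i-\frac12\int_0^\tau F_i\Big),
\end{equation}
where $E_i=I(U_i(\tau);J_i)-I(\Gamma_i;J_i)$.

Let $\Delta$ be the relative entropy of $\Gamma$ with respect to the centred Gaussian law with Gram matrix $\mathsf K$. Evaluating the Gaussian quadratic form gives
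\[
 h(\Gamma)=\frac L2\ln(2\pi e\tau)+\frac12\ln\frac{\tau+LS}\tau+\frac1L\Big(\frac{\beta^2\chi(\tau_+)}{\tau+LS}-\frac{\chi(\tau)}\tau\Big)-\Delta .
\]

Write $W=(W_1,\dots,W_L)$, $\Sigma=\sqrt L\,\bar W$ and $Q=\Sigma(\tau)-(\tau/\tau_+)\Sigma(\tau_+)$. Given $X$, the vector $\Gamma$ consists of $\beta\Sigma(\tau_+)$ and the part of $W(\tau)$ orthogonal to $\mathbf 1$. By the chain rule,
\[
 h(\Gamma|X,J)\ge\ln\beta+h(W(\tau)|X,J)+h(\Sigma(\tau_+)|X,J,W(\tau))-h(Q).
\]
The three entropies satisfy
\begin{align*}
 h(W(\tau)|X,J)&\ge\frac L2\ln(2\pi e\tau)-\frac12\sum_i\int_0^\tau F_i-\kappa,\\
 h(\Sigma(\tau_+)|X,J,W(\tau))&\ge\frac12\ln\big(2\pi e(\tau_+-\tau)\big)-\frac1{2L}\sum_i\int_\tau^{\tau_+}F_i,\\
 h(Q)&\le\frac12\ln\frac{2\pi e\,\tau(\tau_+-\tau)}{\tau_+}+\frac1L\Big(\frac{\chi(\tau)}\tau-\frac{\chi(\tau_+)}{\tau_+}\Big).
\end{align*}
The first follows from \eqref{eq:F} and the definition of $\kappa$. The second follows from \eqref{eq:F} and the EPI, since the increments after $\tau$ are conditionally independent. The third is maximum entropy. Substituting in \eqref{eq:split}, and using \eqref{eq:id} and the monotonicity of $v_i$, we obtain
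\begin{equation}\label{eq:main}
 I(X;J)\le\frac12\ln\Big(1+\frac{LS}T\Big)+\frac\omega{2L}\sum_iv_i(\tau_+)+\kappa-\Delta-\frac{\beta\omega}L\chi(\tau_+)+\sum_iE_i .
\end{equation}

\emph{Step 3: the codebook is nearly Gaussian to a single relay.} Let $\Delta_*$ be the relative entropy of $X+\sqrt{3/4}\,G$ with respect to the centred Gaussian law of variance $S+\frac34$. We claim that
\begin{equation}\label{eq:def}
 \Delta_*\le C(\Delta+\kappa).
\end{equation}
Under $\mathbb P_0$, the vector $\bar\Gamma/\alpha$ is $X$ plus independent Gaussian noise of variance $w_1=\beta T/(\alpha L)\le0.6$. By Talagrand's inequality, its law under $\mathbb P$ is within squared distance $2w_1\kappa$ of that of $X+\sqrt{w_1}G$. It is also within squared distance $2(S+w_1)\Delta$ of the Gaussian law of variance $S+w_1$. The triangle inequality and smoothing with variance $\frac34-w_1$ prove \eqref{eq:def}.

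\emph{Step 4: the terms $E_i$.} Fix $i$. We first shorten the stretch of path on which $\Gamma_i$ depends. This is what makes the result uniform in $L$.

Let $m=|\cB\cup\{i\}|\ge L/2$ and $\hat\tau=\tau+(\tau_+-\tau)/m\le\tau'$. Let the path $\hat U$ agree with $U_i(\cdot)$ outside $(\tau,\tau_+)$, set
\[
 \hat U(\hat\tau)=U_i(\tau)+\frac1m\sum_{k\in\cB\cup\{i\}}\big(W_k(\tau_+)-W_k(\tau)\big),
\]
and fill in the rest with independent Brownian bridges. Given the endpoints, $\hat U(\hat\tau)$ has exactly the bridge law. So replacing $U_i(\cdot)$ by $\hat U$ preserves its joint law with $X$, $J_i$, $W(\tau)$ and the other paths in $\cA$, under both $\mathbb P$ and $\mathbb P_0$. Let $\hat M$ be the martingale of section~\ref{sec:dyn} along $\hat U$.

Now $\Gamma_i$ is a linear function of $(X,\hat U(\tau),\hat U(\hat\tau))$ plus
\[
 O_i=\frac{\beta-1}L\sum_{k\ne i}W_k(\tau)+\frac\beta L\sum_{k\in\cA\setminus\{i\}}\big(W_k(\tau_+)-W_k(\tau)\big).
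\]
Under $\mathbb P_0$, $O_i$ is Gaussian, independent of $(X,J_i,\hat U|_{[\tau,1]})$, and has variance at most $3\delta^2/L$. By Talagrand's inequality, the laws of $\Gamma_i$ given $(\hat U(\tau'),J_i)$ under $\mathbb P$ and $\mathbb P_0$ have mean squared distance at most $6\delta^2\kappa/L$.

Under $\mathbb P_0$, the pairs $(\Gamma_i,\hat U(\tau'))$ and $(\hat U(\tau),\hat U(\tau'))$ have the same Gram matrix. In both, the first entry is independent of $J_i$ given the second. Each is a linear Gaussian observation of $X$ with precision at most $\frac43$. For the second pair the precision is $1/\tau$. For the first, use the coordinates $\hat U(\tau')$ and $(\hat U(\tau')-\Gamma_i)/\sqrt\theta$. The signal coefficients are $(1,e_0)$, with $e_0=(1-\alpha)/\sqrt\theta$, and the noise covariance is
\[
 \begin{pmatrix}\tau'&\sqrt\theta-e_0S\\ \sqrt\theta-e_0S&1-e_0^2S\end{pmatrix}.
\]
Since $e_0$, $e_0S$ and $\sqrt\theta$ are at most $0.1$, the precision is below $\frac43$.

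Each pair can thus be generated from $X+\sqrt{3/4}\,G$ by a Gaussian channel. So each is within relative entropy $\Delta_*$ of the same Gaussian pair, whose conditional variance is at most $\theta$. Apply the chain rule and Talagrand's inequality to both, and combine with the preceding estimate and \eqref{eq:def}. We obtain, under $\mathbb P$, a vector $U'$ having the same joint law with $(\hat U(\tau'),J_i)$ as $\hat U(\tau)$, such that $e=\Gamma_i-U'$ satisfies
\begin{equation}\label{eq:e}
 \|e\|^2\le C\delta^2(\Delta+\kappa)/L .
\end{equation}

The function $u\mapsto\ln p_\tau(j|u)+|u|^2/(2(1-\tau))$ is convex, being a log-Laplace transform. Using $p_\tau(J_i|\Gamma_i)$ as a trial channel in $I(\Gamma_i;J_i)$ therefore gives
\[
 E_i\le-\ip{s'}{e}+\frac{\|e\|^2}{2(1-\tau)},\qquad s'=\nabla\ln p_\tau(J_i|U').
\]
Put $V_i=X+\hat M(\tau')$, a function of $(\hat U(\tau'),J_i)$. By Lemma~\ref{lem:dyn}, $\|V_i-U'-\delta s'\|^2=v_i(\tau')-v_i(\tau)$. Hence
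\begin{equation}\label{eq:Ei}
 E_i\le\frac{q_i}{2\delta}+\frac{\nu\|e\|^2}{2\delta(1-\tau)}+\frac{\|e\|}\delta\sqrt{v_i(\tau')-v_i(\tau)},
\end{equation}
where
\[
 q_i=\|V_i-\Gamma_i\|^2-\|V_i-U_i(\tau)\|^2=\|d\|^2-2\ip{V_i-U_i(\tau)}{d}.
\]
Here $d=\Gamma_i-U_i(\tau)=\beta\bar W(\tau_+)-\bar W(\tau)-(1-\alpha)X$ is the same for all $i$.

Under $\mathbb P_0$ we have $q_i=0$, because the two Gram matrices agree and the drift at time $\tau'$ is conditionally centred. Passing to $\mathbb P$ changes $\|d\|^2$ by $2(\beta-1)(\beta\chi(\tau_+)-\chi(\tau))/L^2$. It changes the inner product by $\ip{V_i-U_i(\tau)}{O_i}$. This vanishes for $i\in\cB$, and its sum over $\cA$ is $(\beta-1)(\chi(T)-\chi(\tau))/L$ by the martingale property. Therefore
\[
 \sum_i\frac{q_i}{2\delta}=\frac\omega L\big(\beta\chi(\tau_+)-\chi(T)\big).
\]
By \eqref{eq:e} and the inequality of arithmetic and geometric means, the other terms of \eqref{eq:Ei} sum, for small $\nu$, to at most
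\[
 \Delta+\kappa+C\sum_i\big(v_i(\tau')-v_i(\tau)\big).
\]

\emph{Step 5: averaging.} Insert these estimates in \eqref{eq:main}. The terms in $\Delta$ and $\chi(\tau_+)$ cancel. Apply \eqref{eq:gain} and average over all partitions $(\cA,\cB)$. Then use \eqref{eq:rate}, noting that $\omega\nu T/L=S\nu/(T+LS)$. The left side of the proposition exceeds the right side by at most $L^{-1}\sum_i\int k_\delta\,dv_i$, where
\[
 k_\delta(t)=\frac\omega2\big(\pi[0,t]-\mathbf 1_{t>\tau_+}\big)+CL\,\mathbf 1_{\tau<t\le\tau'}-\frac{\omega^2}{72}\psi(t).
\]
As $dv_i\ge0$, it suffices to show that $k_\delta(t)$ has nonpositive mean for $\delta$ uniform in $[\delta_0,2\delta_0]$.

For $t>T-\delta_0/2$ we have $k_\delta(t)\le0$. For the remaining $t$, we have $\pi[0,t]\le2\nu t/\delta_0$. The event $\tau<t\le\tau'$ has probability at most $400H\delta_0/L$, and it requires $t>\frac12$. With probability at least $\frac12$ we have $|t-\tau|\ge\delta_0/4$, and then either $t>\tau_+$ or $\psi(t)\ge t/8$. The mean of $k_\delta(t)$ is thus at most
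\[
 t\,\Big(\frac\nu{\delta_0}+800CH\delta_0-\frac{\omega^2}{1152}\Big).
\]
This is nonpositive if first $\delta_0$ and then $\nu_0$ are chosen small, in terms of $H$ alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
Let $b=b_P$ with $ab<1$, and assume $Lb^2\ge1$. Put
\[
 \nu=\frac{1-ab}{b(a+Lb)}\le\frac{1+S}{LP},\qquad T=1+\nu=\frac N{bc},\qquad w=\nu b^2,\qquad w_0=abT .
\]
Then $w_0+Lw=1$. So $Y=Y_0+\sum_iJ_i$ with $Y_0=aX+\sqrt{w_0}\,G_0$. Also $r_\nu=\frac12\ln(1+b^2/w)$.

Suppose first that $\bar r\ge r_\nu$. Lemma~\ref{lem:power} and the EPI give $\EP(Y|X)\ge N$ and $D\ge b^2$. Moreover
\[
 \|Y\|^2\le1+LD+\big(a\sqrt S+L\sqrt{P-D}\big)^2 .
\]
The right side decreases in $D$ and equals $N+Sc^2$ at $D=b^2$. Hence $I(X;Y)\le R(b)$.

Suppose now that $\bar r<r_\nu$. If $a=0$, Proposition~\ref{prop:many} gives $I(X;Y)\le\frac12\ln(1+LS/T)=R(b)$ as soon as $\nu\le\nu_0$.

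If $a>0$, the observation $Y_0$ has precision $a/(bT)$. So $\|X-kY_0\|^2\le S'$ for a suitable $k$, where $1/S'=1/S+a/(bT)$. Since $1/b\le\sqrt L$, we have $LS'^2\ge(1/S+a)^{-2}$. Take $H=\max\{S+1,(1/S+a)^2\}$.

For each $y_0$, the law of $X-ky_0$ given $Y_0=y_0$, with the channels shifted by $ky_0$, is a source with $L$ descriptions. Draw $m$ independent values of $y_0$ and concatenate the corresponding systems. By the law of large numbers, the power, the average rate and the information of this system converge to $\|X-kY_0\|^2$, $\bar r$ and $I(X;J|Y_0)$. Apply Proposition~\ref{prop:many} with a power slightly above $S'$, and pass to the limit. For $\nu\le\nu_0(H)$ we get $I(X;J|Y_0)\le\frac12\ln(1+LS'/T)$, and so
\[
 I(X;Y)\le I(X;Y_0)+I(X;J|Y_0)\le\frac12\ln\Big(1+\frac{Sa}{bT}+\frac{LS}T\Big)=R(b).
\]
The theorem follows with $K=(1+S)\max\{1,1/\nu_0(H)\}$.
\end{proof}

\section{Conclusions}
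\label{sec:concl}

We have found Shannon's limit for arrays of identical relays in two regimes. With a direct link and a global noise satisfying the conditions of Theorem~\ref{th:global}, amplification is optimal on an interval below $P_*$, and no strategy reaches the broadcast cut-set bound with less power. Without global noise, amplification is optimal for every $L\ge2$ once the total relay power exceeds $K(S,a)$. In these regimes neither demodulation nor decoding at the relays can exceed the A\&F rate with a Gaussian codebook. That rate is therefore the benchmark for thresholds of the kind calculated in~\cite{AS}.

Some restriction on the power is necessary. For $a=\sigma=0$ and $L^2P\le S$ the relays can decode, and they achieve $\frac12\ln(1+L^2P)$, which exceeds the A\&F rate. Our proofs do not locate the transition. They also leave open arrays of unequal units, binary transmission, and global noise without a direct link.

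\end{document}
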